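# Two-for-One Deals, Prices and the Scale of Efficiency in Random Fair Division of Indivisible Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** When indivisible goods are reallocated without money, the agents can only be expected to find deals that involve few objects. This paper determines how efficient the outcome of such deals is. We consider a fixed number of additive agents, $m$ independent random objects whose weights have a density bounded above and below on the unit cube, and allocations giving every agent utility $\Omega(m)$. Allocations with no improving cycle of single objects, which are the outcomes of picking sequences, can leave gains from trade of order $m$ unrealized. We show that deals on at most three objects bring this loss down to $o(1)$ with high probability. The reason is that two-for-one deals force the allocation to be supported by approximate prices. For every fixed bound on the length of the cycles and on the size of the bundles, we find the exact exponent of the largest loss, and of the logarithm of the number of cycle-optimal allocations. Finally, on worst-case instances, two-for-one deals make it PLS-complete to find a stable allocation that weakly dominates a given one, even for two agents.

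## 1. Introduction

This paper is about allocating indivisible objects to agents with additive preferences. A central authority that knows the preferences can obtain a Pareto-optimal allocation by maximizing a weighted sum of utilities. In the distributed approach, the agents start from some allocation and carry out deals that benefit all the participants. Such deals preserve every utility guarantee offered by the initial allocation. Unfortunately, reaching an optimal allocation may require arbitrarily large deals (Sandholm, 1998; Endriss et al., 2006). The basic question about this approach is therefore what small deals achieve.

Beynier et al. (2018) have organized this question into a *scale of efficiency*. An allocation is $(N,M)$-cycle optimal if no cycle of at most $N$ agents can all gain by each passing at most $M$ objects to the next. Building on Brams and King (2005), they show that with $n$ agents the level $(n,1)$ consists of the *sequenceable* allocations, those produced by picking sequences. They ask how many allocations lie at each level, and study this experimentally for 3 agents and 8 random objects. They leave open how the levels relate to Pareto-optimality and to social welfare, as well as the complexity of cycle deals.

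The known positive results concern other settings. Swaps suffice when every agent has one object and preferences are single-peaked (Damamme et al., 2015). For divisible goods, Feldman (1973) and Goldman and Starr (1982) give conditions under which trade in small groups leads to Pareto-optimality. Their arguments use marginal rates of substitution, which indivisible objects do not provide. Two-for-one exchanges appear in the characterization by Aziz et al. (2019) of the allocations that are Pareto-optimal for all utilities compatible with given rankings. In random instances, Dickerson et al. (2014) and Bai and Gölz (2022) construct one fair and efficient allocation centrally. Beier and Vöcking (2004) and Moitra and O'Donnell (2011) count the global Pareto optima of random problems.

We determine the scale for random instances with a fixed number $n$ of agents and a large number $m$ of objects. The objects are independent, and their weight vectors have a density bounded above and below on $[0,1]^n$. We consider *balanced* allocations, which give every agent utility at least $cm$ for a small constant $c$. The *loss* of an allocation is the largest total gain that can be obtained without hurting anyone. With high probability, the largest loss of a balanced $(N,M)$-cycle optimal allocation is as follows, up to factors $m^{o(1)}$.

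| | $n=2$ | $n\ge3,\ N=2$ | $n\ge N\ge3$ |
|---|---|---|---|
| $M=1$ | $m$ | $m$ | $m$ |
| $M\ge2$ | $m^{-1+1/M}$ | $1$ | $m^{-1+4/(3M+2)}$ |

In every case, the number of these allocations is $\exp(m^{1/(2M)+o(1)})$. The decisive step occurs at three objects per deal. Starting from any balanced allocation, deals on at most three objects, performed in any order, stop after polynomially many steps with a total loss that tends to zero, although the utilities are of order $m$.

We first show that two-for-one deals create approximate prices in sufficiently dense instances (Section 3). We then find the accuracy of the exchange rate between two agents in a random instance (Section 4), and the extent to which the rates of different pairs agree (Section 5). Matching lower bounds complete the table (Section 6). Lastly, we show that two-for-one deals are also where worst-case hardness begins (Section 7).

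## 2. Model and Definitions

A finite set of objects has to be shared among agents $1,\dots,n$, with $n\ge2$. Agent $i$ gives weight $x_i\in[0,1]$ to object $x$, so we regard objects as points of $Q=[0,1]^n$. Several objects may occupy the same point. The utility of a bundle $X$ is $u_i(X)=\sum_{x\in X}x_i$. An *allocation* $\pi=\langle\pi_1,\dots,\pi_n\rangle$ is a partition of the objects.

**Definition 1.** In a *cycle deal*, distinct agents $i_1,\dots,i_\ell$ choose bundles $X_h\subseteq\pi_{i_h}$, and $i_h$ gives $X_h$ to $i_{h+1}$ (indices modulo $\ell$). The deal is *improving* if all these agents strictly gain. For $2\le N\le n$, an allocation is *$(N,M)$-cycle optimal* if it has no improving cycle deal with $\ell\le N$ and all $|X_h|\le M$.

**Definition 2.** An allocation is *$r$-stable* if it has no improving deal between two agents in which one gives at most $\lceil r/2\rceil$ objects and the other at most $\lfloor r/2\rfloor$.

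Thus 3-stability excludes swaps and two-for-one deals, and $2M$-stability is $(2,M)$-cycle optimality.

**Definition 3.** The *loss* $L(\pi)$ is the maximum of $\sum_i(u_i(\pi'_i)-u_i(\pi_i))$ over the allocations $\pi'$ that *weakly dominate* $\pi$, meaning that $u_i(\pi'_i)\ge u_i(\pi_i)$ for all $i$. The *fractional loss* $L^*(\pi)$ is the same maximum when $\pi'$ may divide objects.

**Example 1.** Consider the following weights, with one row per agent:
$$\begin{pmatrix}0.6&0.4&0.3\\0.9&0.3&0.2\end{pmatrix}.$$
The allocation $\langle\{1\},\{2,3\}\rangle$ has no improving swap. It is not 3-stable, since exchanging the shares raises the utilities from $(0.6,0.5)$ to $(0.7,0.9)$. Its loss is $0.5$.

**Definition 4.** An allocation is *$\delta$-supported* by $\lambda\in(0,\infty)^n$ if $\lambda_jx_j\le\lambda_ix_i+\delta$ for all $i,j$ and all $x\in\pi_i$. It is *$\theta$-interior* if every agent owns an object in $[\theta,1-\theta]^n$.

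Give each $x\in\pi_i$ the price $\lambda_ix_i$. Being $0$-supported then means that every agent owns only objects with her best utility per unit of price. Let
$$G_\lambda(\pi)=\sum_i\sum_{x\in\pi_i}\big(\max_j\lambda_jx_j-\lambda_ix_i\big).$$
No fractional reallocation increases $\sum_i\lambda_iu_i$ by more than $G_\lambda(\pi)$. Hence
$$L(\pi)\le L^*(\pi)\le G_\lambda(\pi)/\min_i\lambda_i.\tag{1}$$
Lower bounds will come from the following remark.

**Observation 1.** *Suppose that distinct agents $i_1,\dots,i_\ell$ own sets $X_h$ with $u_{i_h}(X_h)=\Omega(T)$, and that $x_{i_{h+1}}\ge\alpha_hx_{i_h}$ on $X_h$, where $\alpha_h=\Theta(1)$ and $\prod_h\alpha_h\ge1+\delta$. Then $L^*(\pi)=\Omega(\delta T)$.*

Indeed, for a suitable $V=\Theta(T)$, let $i_h$ pass on a fraction of $X_h$ worth $\alpha_1\cdots\alpha_{h-1}V$ to herself. Nobody loses, and $i_1$ gains at least $\delta V$.

**Random instances.** A *random instance* consists of $m$ independent objects with a common density on $Q$, bounded above and below by positive constants. The weights given by different agents to one object may be correlated. Fix a constant
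$$0<c<\min_i\mathbb E\big[x_i\,\mathbf 1\{x_i=\max\nolimits_jx_j\}\big].$$
An allocation is *balanced* if $u_i(\pi_i)\ge cm$ for all $i$.

All parameters other than $m$ are fixed, and "w.h.p." means with probability tending to 1 as $m\to\infty$. The *utilitarian* allocation, which gives each object to the agent who values it most, is balanced w.h.p. If $c$ is small enough, so are all proportional allocations, and hence all envy-free ones.

Two facts hold w.h.p., by Chernoff's bound and, for the first, a union bound over a grid of parameters.

- **(F1)** For all $i\ne j$, all $\rho$ in a fixed compact subset of $(0,\infty)$ and all $\delta\ge(\log m)^2/m$, only $O(m\delta)$ objects satisfy $|x_j-\rho x_i|\le\delta$.
- **(F2)** For a small enough constant $\theta>0$, fewer than $cm$ objects lie outside $[\theta,1-\theta]^n$. Hence all balanced allocations are $\theta$-interior.

We also use two standard tools. The first is Poissonization. From $T$ independent objects one can extract, except with probability $e^{-\Omega(T)}$, any fixed number of disjoint independent Poisson samples of mean size $\Theta(T)$. In such a sample, disjoint regions are occupied independently.

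The second is Janson's inequality (Janson et al., 2000, Theorem 2.18). Select the elements of a finite set independently, and consider a family of subsets. Let $\mu$ be the expected number of members that are entirely selected. Let $\Delta$ be the expected number of ordered pairs of intersecting, possibly equal, members that are both entirely selected. Then the probability that no member is entirely selected is at most $e^{-\mu^2/\Delta}$.

## 3. Two-for-one deals and prices

We start by observing that cycles of single objects, whatever their length, can stop far from efficiency.

**Example 2.** In a random instance, fix a small constant $\zeta>0$. Allocate each object to the agent with the highest weight, after adding a bonus $\zeta$ to the weights of agent 1. For small $\zeta$, this allocation is balanced w.h.p. A cycle of single objects preserves the size of agent 1's share. An improving one would therefore increase the total weight including bonuses, which is already maximal. So the allocation is $(n,1)$-cycle optimal.

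Yet agent 1 owns the $\Omega(m)$ objects with $x_1\in[\zeta/8,\zeta/4]$, $x_2\in[3\zeta/4,\zeta]$ and all other weights below $\zeta$. Agent 2 owns the $\Omega(m)$ objects with $x_2\ge0.9$, $x_1\in[0.5,0.6]$ and all other weights below $0.5$. Observation 1, with $\alpha_1=3$ and $\alpha_2=1/2$, gives $L^*=\Omega(m)$.

The bonus survives because single objects only compare the agents' scales of value by order. Two-for-one deals also compare sums, and this forces the scales to be proportional. No randomness is needed for this first result.

**Proposition 1.** *For all $n$ and all $\theta,\delta>0$, there is $\eta>0$ with the following property. If every point of $Q$ is within distance $\eta$ of an object, then every $\theta$-interior 3-stable allocation is $\delta$-supported by some $\lambda\in[\theta,1]^n$.*

*Proof.* Suppose that there is a sequence of counterexamples with $\eta\to0$. By passing to a subsequence, we may assume two things. First, an object of agent $i$ converges to some $o^i\in[\theta,1-\theta]^n$, for each $i$. Second, for each $i$ and each open rational box, the statement "agent $i$ owns at least two objects in this box" is eventually true or eventually false.

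Let $A_i$ be the set of $x\in Q$ such that this statement is eventually true for every box containing $x$. The sets $A_i$ are closed. They cover $Q$, since an uncovered point would have a neighbourhood that eventually contains at most $n$ objects.

Call $x$ a *limit point of $i$* if it is a limit of objects of $i$ along a subsequence. This applies to $o^i$ and to all points of $A_i$. Let $x$ be a limit point of $i$, let $j\ne i$, and let $y,y'\in A_j$, possibly equal. By 3-stability, neither of the following can hold:
$$y_i>x_i\ \text{ and }\ y_j<x_j;\tag{2}$$
$$y_i+y'_i>x_i\ \text{ and }\ y_j+y'_j<x_j.\tag{3}$$

*Step 1: if $y\in A_j$ and $y_j=0$, then $y=0$.* Otherwise, let $b>0$ be the largest coordinate of any such point, over all $j$. Say that $b=y_i$, where $y\in A_j$ and $y_j=0$. By (3) with $y'=y$, no limit point $x$ of $i$ has $x_i<2b$ and $x_j>0$. Taking $x=o^i$ shows that $2b<1$.

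The points with $x_i=3b/2$, $x_j>0$ and all other coordinates zero thus lie in the closed set $\bigcup_{l\ne i}A_l$. Letting $x_j\to0$ contradicts the maximality of $b$.

*Step 2: a common ray.* For $0<s\le1$, consider the simplex $\{x\ge0:\sum_ix_i=s\}$. By Step 1, each of its faces is covered by the sets $A_i$ indexed by the vertices of that face. By the lemma of Knaster, Kuratowski and Mazurkiewicz (1929), closed sets with this property have a common point $p(s)$ in the simplex.

If $s+s'\le1$, then $p(s)+p(s')$ and $p(s+s')$ have the same coordinate sum. If they differed, (3) would hold for some $i,j$. So $p$ is additive and nonnegative, which gives $p(s)=s\,p(1)$. By Step 1, all coordinates of $p(1)$ are positive.

Choose $\lambda_i$ proportional to $1/p(1)_i$, with $\max_i\lambda_i=1$. For the next step, multiply coordinate $i$ by $\lambda_i$. This preserves (2) and (3). The points $(a,\dots,a)$ now belong to every $A_i$ for all small $a>0$.

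*Step 3: doubling.* Let $P(b)$ be the following statement: for all $i,j$, every limit point $x$ of $i$ with $x_i<b$ satisfies $x_j\le x_i$. For small $b$, it follows from (2) applied to the diagonal points.

Assume $P(b)$, and suppose that a limit point $x$ of $i$ has $x_i<2b$ and $x_j>x_i$. Choose $a,a'$ with
$$x_i<2a<2a'<\min(x_j,\,2b,\,2\lambda_i).$$
Let $y_i=a$ and $y_j=a'$, and let the other coordinates of $y$ be zero. By $P(b)$, the point $y$ lies in no $A_l$ with $l\ne j$. So $y\in A_j$, and (3) holds with $y'=y$, a contradiction. This proves $P(2b)$, and hence $P(b)$ for all $b$.

In the original coordinates, every limit point of $i$ therefore satisfies $\lambda_jx_j\le\lambda_ix_i$ for all $j$. Taking $x=o^i$ gives $\lambda_i\ge\theta$. By compactness, our allocations are eventually $\delta$-supported by $\lambda$, a contradiction. ∎

## 4. Exchange rates

Proposition 1 and (1) give a loss of $o(m)$. To go further, we need to know how accurate the prices are. We first consider one pair of agents.

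**Definition 5.** The *error* of a rate $\rho>0$ for the pair $(i,j)$ is the least $e\ge0$ such that $x_j\le\rho x_i+e$ for all $x\in\pi_i$, and $x_j\ge\rho x_i-e$ for all $x\in\pi_j$.

**Proposition 2.** *Fix $r\ge3$ and $\theta,\varepsilon>0$. W.h.p., the following holds for a random instance, and for every instance obtained from it by adding objects of $Q$. In every $\theta$-interior $r$-stable allocation, every pair of agents has a rate in $[\theta/2,2/\theta]$ with error at most $m^{-1+1/r+\varepsilon}$.*

Let us explain the exponent. About $m\delta$ objects lie within distance $\delta$ of the boundary between two shares. Each belongs to about $(m\delta)^{r-1}\delta$ exchanges of $r$ such objects whose two sides have the same value up to $\delta$. This number exceeds 1 when $\delta>m^{-1+1/r}$.

The difficulty is that the owners of these objects are arbitrary, and the boundary is not known to be straight. We will magnify the boundary, show that it becomes a line in the limit, and deduce that a better rate exists. This scheme is borrowed from blow-up arguments in regularity theory. The union bound over a small determining subset in (R2) below is in the spirit of Kleitman and Winston (1982).

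Fix the pair $(i,j)$, assume without loss of generality that $\varepsilon<1/r^2$, and put
$$k=m^{1/r},\qquad g=\lfloor m^\varepsilon\rfloor,\qquad q=k^{r-1},\qquad K=gk,\qquad D=g^{r-1}=K^{r-1}/q.$$
Then $K/q\to0$ and $K/D\to\infty$.

A *frame* is a pair $(\rho,\delta)$ of multiples of $1/m$, with $\rho\in[\theta/2,2/\theta]$ and $\delta\in[K/m,1]$. There are $O(m^2)$ frames. In a frame, an object $x$ has coordinates $(s,t)$ and a *cell* $z$, given by
$$s(x)=\frac{\rho x_i+x_j}{2},\qquad t(x)=\frac{\rho x_i-x_j}{2\delta},\qquad z(x)=\lfloor q\,s(x)\rfloor.$$
A cell $z$ is *inside* an interval if that interval contains $[z/q,(z+1)/q]$.

Split the first $g\lfloor k/\delta\rfloor\le m$ random objects into $g$ *blocks* of equal size. A *token* is an object of a block such that $x_l\le\theta x_i/2$ for all $l\ne i,j$.

A *box* is a nondegenerate compact rectangle in $(0,\infty)\times\mathbb R$ with rational corners. It is *feasible* in a frame if each of its points $(s,t)$ satisfies $\delta|t|\le s/2$ and comes from some $(x_i,x_j)\in[0,1]^2$. Let $E$ be a region of area $|E|$ in a feasible box. The change of coordinates has Jacobian $2\delta/\rho$, so an object of a block is a token in $E$ with probability $\Theta(\delta|E|)$. The constants depend on the box but not on the frame.

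**Lemma 1.** *Fix boxes $B$ and $B_h=J_h\times T_h$ for $1\le h\le r$, signs $\tau_1,\dots,\tau_{r-1}$, and a positive integer $C$. There is a constant $C'$ such that, with probability $1-m^{-\omega(1)}$, the following hold in every frame where these boxes are feasible.*

- **(R1)** *Every block has $\Theta(k)$ tokens in $B$. No cell contains more than $\log^2m$ of the tokens in $B$.*
- **(R2)** *Let $Y_1,\dots,Y_{r-1}$ be sets of at least $K/\log^Cm$ tokens in $B$. Suppose that all cells $\sum_h\tau_hz(y_h)$ with $y_h\in Y_h$ are inside $J_r$. Then at least $K/\log^{C'}m$ tokens $y$ in $B_r$ satisfy $z(y)=\sum_h\tau_hz(y_h)$ for some $y_h\in Y_h$, with $y,y_1,\dots,y_{r-1}$ distinct.*
- **(R3)** *Call a cell* reachable *if it has at least $q^{r-2}/C$ representations $\sum_{h<r}\tau_hz_h$ with $z_h$ inside $J_h$. Let $Z$ be a set of $v$ reachable cells, where $1\le v\le K/D$, and let $U$ be a set of at most $vD/\log^2m$ tokens. Then there are distinct tokens $y_h\notin U$ in $B_h$, for $h<r$, with $\sum_h\tau_hz(y_h)\in Z$.*

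*Proof.* It suffices to treat one frame. Property (R1) follows from Chernoff's bound, since the two means are $\Theta(k)$ and $O(K/q)$.

For (R2), we first bound the number of representations of an integer. We claim that, for any $h\le r-1$ distinct blocks, every integer has at most $\log^{2h}m$ representations $\tau_1z(y_1)+\dots+\tau_hz(y_h)$ by tokens in $B$ taken from the respective blocks.

This is trivial for $h=0$. Condition on the first $h-1$ blocks, assuming that they satisfy the claim and (R1). The number of representations of a given integer is then a sum of independent variables, one for each object of the last block. Each is at most $\log^{2h-2}m$, and their total mean is $O(k^h/q)=O(1)$. By Chernoff's bound, the sum exceeds $\log^{2h}m$ with probability at most $2^{-\log^2m}$. There are polynomially many choices of blocks and integers, so the claim follows.

Now let $Y_1,\dots,Y_{r-1}$ be given. Any $r$ blocks contain only $O(k)$ tokens in $B$. We can therefore choose distinct blocks, one after the other, so that the $h$-th contains a subset $Y'_h\subseteq Y_h$ of size at least $k/(2\log^Cm)$. By the claim, the signed sums over $Y'_1\times\dots\times Y'_{r-1}$ form a set $Z$ of at least $q/\log^{O(1)}m$ cells inside $J_r$.

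Condition on any $r-1$ blocks satisfying (R1). There are only $2^{O(k)}$ possible choices of the subsets $Y'_h$. For each choice that yields such a set $Z$, consider the tokens of the other blocks that lie in $B_r$ and have their cell in $Z$. Their number is binomial, with mean $\Omega(K|Z|/q)\ge K/\log^{O(1)}m$. It is less than half its mean with probability at most $\exp(-K/\log^{O(1)}m)$. Since $K=gk$, a union bound proves (R2).

For (R3), fix $Z$ and the indices of the objects in $U$. For a given $v$, there are $\exp(O(v\log m+vD/\log m))=e^{o(vD)}$ choices. From the $\Theta(K/\delta)$ other objects of the blocks, extract $r-1$ Poisson samples. In sample $h$, the cells inside $J_h$ contain a token of $B_h$ independently. After thinning, each does so with the same probability $p=\Theta(K/q)$.

There are $\Theta(vq^{r-2})$ tuples of cells with signed sum in $Z$. In Janson's inequality we thus have $\mu=\Theta(vq^{r-2}p^{r-1})=\Theta(vD)$. For $1\le\ell\le r-2$, a tuple agrees with $O(vq^{r-2-\ell})$ others in $\ell$ given positions. Therefore
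$$\frac\Delta\mu=1+O\Big(\sum_{\ell=1}^{r-2}vq^{r-2-\ell}p^{r-1-\ell}\Big)=1+O(vD/K)=O(1).$$
As $vD\le K$, the failure probability, including that of the Poissonization, is $e^{-\Omega(vD)}$. Summing over $Z$, $U$ and $v$ completes the proof. ∎

*Proof of Proposition 2.* Take the random instance to consist of the first $m$ terms of an infinite sequence. Lemma 1 has countably many choices of parameters. By the Borel–Cantelli lemma, almost surely each choice satisfies (R1)–(R3) for all large $m$, and the sequence is dense in $Q$. Fix such a sequence. It suffices to prove the conclusion for all large $m$.

Suppose that it fails for the pair $(i,j)$ and infinitely many $m$, and choose a counterexample for each. To avoid repeated extractions of subsequences, fix a nonprincipal ultrafilter on these values of $m$. Limits are taken along it, and "for most $m$" means for a set of values that belongs to it. Give each of $i$ and $j$ a dummy object located at $0$. This preserves $r$-stability and all errors.

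Let $e>K/m$ be the least error of a rate in $[\theta/2,2/\theta]$. By Proposition 1, the allocation is $o(1)$-supported by some $\lambda\in[\theta,1]^n$. The rate $\lambda_i/\lambda_j$ shows that $e\to0$. By rounding an optimal rate, we obtain a frame $(\rho,\delta)$ in which $\rho$ has error at most $\delta$, and $\delta\le2e$. Since the allocation is $\theta$-interior, $\lim\rho\in[\theta,1/\theta]$. We will find a rate $\rho+o(1)$ with error $o(\delta)$, which contradicts the choice of $e$.

Put $S=\lim\min(\rho,1)$ and $I=(0,S)$. For most $m$, any given box in $I\times\mathbb R$ is feasible, and all its tokens are owned by $i$ or $j$. Indeed, another owner $l$ would give $\theta x_i\le x_l+o(1)\le\theta x_i/2+o(1)$, whereas $x_i$ is bounded below on the box. Moreover, all objects of $i$ have $t\ge-1$, and all objects of $j$ have $t\le1$.

A *pattern* is a vector $\sigma\in\{\pm1\}^r$ with $|\sum_h\sigma_h|\le1$. Distinct objects $y_1,\dots,y_r$ *follow* $\sigma$ if $y_h$ is owned by $j$ when $\sigma_h=1$, and by $i$ when $\sigma_h=-1$. Exchanging them changes $\rho u_i$ and $u_j$ by the two quantities
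$$\delta\sum_h\sigma_ht(y_h)\ \pm\ \sum_h\sigma_hs(y_h).$$
If $\sum_h\sigma_hz(y_h)=0$, the second sum has absolute value at most $r/q\le r\delta/g$. By $r$-stability, objects that follow a pattern therefore satisfy
$$\sum_h\sigma_hz(y_h)=0\quad\Longrightarrow\quad\sum_h\sigma_ht(y_h)\le r/g=o(1).\tag{4}$$

*Step 1: the limiting boundary is a line.* Let $H_i$ be the set of points of $I\times\mathbb R$ with the following property. For every neighbourhood of the point, there is $C$ such that, for most $m$, agent $i$ owns at least $K/\log^Cm$ tokens in it. Define $H_j$ likewise.

These sets are closed in $I\times\mathbb R$, and they cover it by (R1). Hence
$$a(s)=\min\{t:(s,t)\in H_i\},\qquad b(s)=\max\{t:(s,t)\in H_j\}$$
are well defined and satisfy $-1\le a\le b\le1$. The function $a$ is lower semicontinuous and $b$ is upper semicontinuous. Put $d=b-a\ge0$.

Take a pattern $\sigma$ and $s_1,\dots,s_r\in I$ with $\sum_h\sigma_hs_h=0$. We claim that
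$$\Phi(\sigma):=\sum_{\sigma_h=1}b(s_h)-\sum_{\sigma_h=-1}a(s_h)\ \le\ \min_hd(s_h).\tag{5}$$
Suppose that $\Phi(\sigma)>d(s_r)$ and $\sigma_r=-1$. The other cases are obtained by relabelling, or by exchanging the two owners and negating $t$.

For $h<r$, let $t_h=b(s_h)$ if $\sigma_h=1$, and $t_h=a(s_h)$ otherwise. Then $T=\sum_{h<r}\sigma_ht_h$ exceeds $b(s_r)$. Choose $t_r$ with $b(s_r)<t_r<T$. Take any sufficiently small box $B_r$ with $(s_r,t_r)$ in its interior. Let $Y_h$ consist of the tokens in a much smaller neighbourhood of $(s_h,t_h)$ that have the owner prescribed by $\sigma_h$.

By (R2), at least $K/\log^{O(1)}m$ tokens $y_r$ in $B_r$ complete a tuple with $\sum_h\sigma_hz(y_h)=0$. For such a tuple, $\sum_h\sigma_ht(y_h)\ge(T-t_r)/2$. By (4), none of these tokens is owned by $i$, so all are owned by $j$. Thus $(s_r,t_r)\in H_j$, contradicting $t_r>b(s_r)$. This proves (5).

Adding (5) for $\sigma$ and for $-\sigma$ gives
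$$\sum_{h=1}^rd(s_h)=\Phi(\sigma)+\Phi(-\sigma)\le2\min_hd(s_h).$$
Since $r\ge3$, all the $d(s_h)$ vanish, and then $\Phi(\sigma)=0$. This is the step at which swaps would not suffice.

Every $s\in I$ occurs in such a tuple: put $\lfloor r/2\rfloor$ copies of $s$ on one side, and $\lceil r/2\rceil$ equal numbers on the other. So $a=b$ is a continuous function $f$, and $\sum_h\sigma_hf(s_h)=0$ whenever $\sum_h\sigma_hs_h=0$.

For $r=3$, this is Cauchy's equation. For $r\ge4$, replacing two copies of $s$ by $s\pm s'$ gives $f(s+s')+f(s-s')=2f(s)$. In both cases $f(s)=\kappa s+\beta$, with $\beta\sum_h\sigma_h=0$. We extend $f$ to $\mathbb R$ by this formula.

*Step 2: there are no exceptional objects.* Define the *margin* of an object as $f(s)-t$ if $i$ owns it, and as $t-f(s)$ if $j$ owns it. By (4) and the form of $f$, objects that follow a pattern satisfy
$$\sum_h\sigma_hz(y_h)=0\quad\Longrightarrow\quad\sum_h\operatorname{margin}(y_h)\le o(1).\tag{6}$$
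We claim that for each $\gamma>0$, for most $m$, no object has margin at least $\gamma$. We will show that a few such objects force many more.

Suppose that, for most $m$, objects of margin at least $\gamma$ occupy at least $v$ cells, where $1\le v\le K/D$. These objects have bounded $t$, and hence $0\le s\le S+o(1)$.

For every $s_r\in[0,S]$ and either sign $\sigma_r$, we can complete a pattern and find $s_1,\dots,s_{r-1}\in I$ with $\sum_h\sigma_hs_h=0$. For $r\ge4$, put $s_r$ on a side with $\lfloor r/2\rfloor$ terms. For $r=3$, use $s_3=s_1+s_2$ if $s_3>0$, and $s_3+s_1=s_2$ otherwise.

For $h<r$, choose a box $B_h=J_h\times T_h$ in $I\times\mathbb R$, with $s_h$ interior to $J_h$, on which
$$-\gamma/r\ \le\ \sigma_h\,(t-f(s))\ \le\ -\gamma/(2r).$$
With $\tau_h=-\sigma_r\sigma_h$ and $C$ large, all cells in a neighbourhood of $s_r$ are reachable. To see this, choose $r-2$ cells freely near $s_1,\dots,s_{r-2}$ and solve for the last one.

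Finitely many such neighbourhoods cover $[0,S]$. So for one of these choices of pattern and boxes, and for most $m$, there is a nonempty set $Z$ of $\Omega(v)$ and at most $v$ reachable cells, each containing an object of margin at least $\gamma$ with the owner prescribed by $\sigma_r$.

Let $U$ be the set of tokens that lie in some $B_h$, $h<r$, but do not have the owner prescribed by $\sigma_h$. They have margin at least $\gamma/(2r)$. The other tokens in these boxes have margin in $[-\gamma/r,0)$, so they differ from the objects that define $Z$.

If $|U|\le|Z|D/\log^2m$, then (R3) gives objects that follow $\sigma$, have signed cell sum zero, and have total margin at least $\gamma-(r-1)\gamma/r=\gamma/r$. This contradicts (6). Hence
$$|U|=\Omega(vD/\log^2m).\tag{7}$$
By (R1), objects of margin at least $\gamma/(2r)$ then occupy at least $vD/\log^5m$ cells.

If the claim fails, we can start this argument with $v=1$. Since $D/\log^5m\ge m^\varepsilon$, we reach $v=\lfloor K/D\rfloor$ after a bounded number of rounds, with a margin that is still a positive constant. In one more round, (7) gives a box $B_h$ containing $\Omega(K/\log^2m)$ tokens of the agent not prescribed by $\sigma_h$.

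Suppose that this agent is $i$. By compactness, $B_h$ meets $H_i$. But $B_h$ lies strictly below the graph of $f=a$, a contradiction. If the agent is $j$, then $B_h$ meets $H_j$ and lies strictly above the graph of $f=b$, again a contradiction. The claim follows.

*Step 3: a better rate.* The two dummy objects have margins $\beta$ and $-\beta$, so Step 2 gives $\beta=0$. It also gives, uniformly for $x\in\pi_i$,
$$\rho x_i-x_j\ \ge\ \kappa\delta(\rho x_i+x_j)-o(\delta),$$
and, uniformly for $x\in\pi_j$,
$$\rho x_i-x_j\ \le\ \kappa\delta(\rho x_i+x_j)+o(\delta).$$
The rate $\rho(1-\kappa\delta)/(1+\kappa\delta)$ therefore has error $o(\delta)$, as required. ∎

## 5. Cycles of three agents

Exchange rates define prices only if their product around every triangle of agents is close to 1. Inconsistent rates leave a thin region of $Q$ whose objects nobody can own. This forces consistency up to about $m^{-1/2}$, below which the region may contain no object. Further accuracy comes from deals among three agents.

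**Proposition 3.** *Fix $r\ge3$, $M\ge1$, $\theta>0$ and $0<\varepsilon<1/10$. In a random instance, w.h.p., every $\theta$-interior $r$-stable allocation $\pi$ is $O(\Gamma)$-supported by some $\lambda$ with entries $\Theta(1)$, and $G_\lambda(\pi)=O(m\Gamma^2)$, where:*

- *(a) $\Gamma=m^{-1+1/r+\varepsilon}$, if $n=2$;*
- *(b) $\Gamma=m^{-1/2+\varepsilon}$, if $n\ge3$;*
- *(c) $\Gamma=m^{-1+2/(3M+2)+\varepsilon}$, if $n\ge3$, $\pi$ is also $(3,M)$-cycle optimal, and $1/r\le2/(3M+2)$.*

*Proof.* Once $\pi$ is $O(\Gamma)$-supported, only $O(m\Gamma)$ objects contribute to $G_\lambda$, by (F1). Each contributes $O(\Gamma)$. So it suffices to find $\lambda$.

Apply Proposition 2 with $\varepsilon/2$ to obtain rates $\rho_{ij}$ for $i<j$, and put $\rho_{ji}=1/\rho_{ij}$. In each of the three cases,
$$x_j\le\rho_{ij}x_i+o(\Gamma)\qquad\text{for all }i\ne j\text{ and }x\in\pi_i.\tag{8}$$
If all products around triangles are $1+O(\Gamma)$, we can take $\lambda_1=1$ and $\lambda_i=\rho_{i1}$. In particular, (a) holds.

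Reversing a triangle inverts its product. After relabelling, it therefore suffices to exclude $\rho_{12}\rho_{23}\rho_{31}\ge1+30\Gamma$. Suppose that this inequality holds, and read these three indices modulo 3. By spreading the product equally over the three edges and rounding, we obtain multiples $\nu_1,\nu_2,\nu_3=\Theta(1)$ of $1/m$ with
$$\rho_{i,i+1}\ge(1+9\Gamma)\,\nu_i/\nu_{i+1}.$$
There are $O(m^3)$ possible triples $\nu$. Write $y_i=\nu_ix_i$. Fix a small constant $\zeta>0$, and call a weight *negligible* if it is below a much smaller constant. By (8), an object with $y_i\ge\zeta$ cannot be owned by an agent whose weight for it is negligible. If moreover $y_{i+1}\le(1+8\Gamma)y_i$, it cannot be owned by agent $i+1$.

For (b), consider the region where $y_1\in[\zeta,2\zeta]$, both $y_2$ and $y_3$ lie in $[y_1,(1+\Gamma)y_1]$, and all other weights are negligible. Nobody can own an object in this region. But its volume is $\Omega(\Gamma^2)$, so it is empty with probability $\exp(-\Omega(m^{2\varepsilon}))$. A union bound over $\nu$ proves (b).

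For (c), say that an object has *type $i$* if $y_i\in[\zeta,2\zeta]$, $y_{i+1}/y_i\in[1+4\Gamma,1+8\Gamma]$, and all its other weights are negligible. Such an object must be owned by $i$. Divide $[\zeta,2\zeta]$ into $q=\lceil M/\Gamma\rceil$ equal cells, numbered consecutively, and assign an object of type $i$ to the cell of $y_i$.

Suppose that we find $M$ objects of each type such that the three sums of cell numbers are equal. The values of these bundles to their owners, in the units $y$, differ by at most $\zeta\Gamma$. Each bundle is worth at least $4\zeta\Gamma$ more to the next agent than to its owner. Passing them around the triangle is therefore an improving deal, a contradiction.

To find these objects, take $3M$ Poisson samples, one for each position in a bundle. After thinning, each cell of each sample contains an object of the required type independently, with probability $p=\Theta(m\Gamma^2)=o(1)$. Put $K=pq=\Theta(m\Gamma)$. There are $\Theta(q^{3M-2})$ suitable tuples of cells, so
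$$\mu=\Theta(K^{3M}/q^2)=\Theta(m^{(3M+2)\varepsilon}).$$
Fix $\ell\ge1$ positions of a tuple, among which exactly $b$ bundles are complete. Then $\min(2,3-b)$ independent equations remain, so there are $O(q^{3M-\ell-\min(2,3-b)})$ completions. Separating the cases $b\le1$, $b=2$ and $b=3$ gives
$$\frac{\Delta}{\mu^2}=O\Big(\frac1K+\frac q{K^{2M}}+\frac{q^2}{K^{3M}}\Big)=O(m^{-\varepsilon}),$$
since the middle term is at most the square root of the last. Janson's inequality and a union bound over $\nu$ prove (c). ∎

It follows that dividing objects hardly increases the loss. This will turn fractional improvements into improvements with whole objects.

**Corollary 1.** *For every $\varepsilon>0$, w.h.p. every balanced allocation of a random instance satisfies $L^*(\pi)=O(L(\pi)+m^{-1+\varepsilon})$.*

*Proof.* Let $\pi'$ be a Pareto-optimal allocation that weakly dominates $\pi$. It is balanced, and cycle optimal for all parameters. By (F2) and Proposition 3(a) or (c), with $r=2M$ and $M$ large, we have $G_\lambda(\pi')\le m^{-1+\varepsilon}$ for some $\lambda$ with entries $\Theta(1)$. Then
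$$G_\lambda(\pi)=G_\lambda(\pi')+\sum_i\lambda_i\big(u_i(\pi'_i)-u_i(\pi_i)\big)\le m^{-1+\varepsilon}+O(L(\pi)),$$
and we conclude by (1). ∎

## 6. The scale of efficiency

We can now prove the main result. A quantity is $m^{\alpha+o(1)}$ w.h.p. if, for every $\varepsilon>0$, it lies between $m^{\alpha-\varepsilon}$ and $m^{\alpha+\varepsilon}$ w.h.p.

**Theorem 1.** *Fix $2\le N\le n$ and $M\ge1$. In a random instance, w.h.p., the number of balanced $(N,M)$-cycle optimal allocations is*
$$\exp\big(m^{1/(2M)+o(1)}\big).$$
*Their largest loss and their largest fractional loss are both $m^{\alpha+o(1)}$ w.h.p., where*
$$\alpha=\begin{cases}1&\text{if }M=1,\\ -1+1/M&\text{if }M\ge2\text{ and }n=2,\\ 0&\text{if }M\ge2,\ N=2\text{ and }n\ge3,\\ -1+4/(3M+2)&\text{if }M\ge2\text{ and }N\ge3.\end{cases}$$

*Proof. Upper bounds on the loss.* The bound $L^*\le m$ always holds. For $M\ge2$, use (F2), (1) and Proposition 3 with $r=2M$, noting that $1/(2M)\le2/(3M+2)$.

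*Upper bound on the number.* Let $M\ge2$ and $\delta=m^{-1+1/(2M)+\varepsilon}$. Round the rates of Proposition 2 to multiples of $1/m$, so that their errors are at most $2\delta$. There are $m^{O(1)}$ possible lists of rates. Fix one. An object with $|x_j-\rho_{ij}x_i|>2\delta$ for all $i<j$ has at most one possible owner, because one agent of every pair is excluded. By (F1), there are $O(m\delta)$ other objects. This leaves at most $m^{O(1)}n^{O(m\delta)}$ allocations.

For $M=1$, divide the $(x_i,x_j)$-square into an $h\times h$ grid, with $h=\lceil\sqrt m\rceil$. W.h.p. each grid square contains $O(\log m)$ objects. Let $R_{ij}$ consist of the squares $(a,b)$ such that $i$ owns an object in some square $(a',b')$ with $a'\le a$ and $b'\ge b$. This region is bounded by a monotone path, so it has at most $4^h$ possible shapes. It contains all the objects of $i$.

Since there is no improving swap, $j$ owns no object in a square $(a,b)$ with $(a-1,b+1)\in R_{ij}$. Given $R_{ij}$, at most $2h$ squares are thus available to both agents, at most one on each antidiagonal. Given all the regions, the owners of all but $O(\sqrt m\log m)$ objects are determined. Hence there are at most $\exp(O(\sqrt m\log m))$ allocations.

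*Candidate deals.* For the lower bounds on the loss, it suffices by Corollary 1 to bound $L^*$, since $\alpha>-1$. Example 2 settles the loss for $M=1$.

Let $\delta\to0$, with $K=m\delta$ at least a positive power of $m$. Call an allocation *$\delta$-close* if it is $\delta$-supported by $(1,\dots,1)$. By (F1), it differs from the utilitarian allocation on $o(m)$ objects. So w.h.p. all $\delta$-close allocations are balanced.

A *candidate* consists of distinct agents $i_1,\dots,i_\ell$, with $\ell\ge2$, and disjoint nonempty bundles $X_1,\dots,X_\ell$ of size at most $M$, such that for all $h$ and all $x\in X_h$,
$$|x_{i_{h+1}}-x_{i_h}|\le nM\delta\qquad\text{and}\qquad|u_{i_h}(X_{h-1})-u_{i_h}(X_h)|\le nM\delta.$$
This notion does not depend on an allocation.

In a $\delta$-close allocation, every improving cycle deal with bundles of size at most $M$ is a candidate. Indeed, its total gain is a positive sum of at most $nM$ terms $x_{i_{h+1}}-x_{i_h}$, each at most $\delta$. This bounds each term from below, and bounds each agent's gain from above.

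Expose the bundles in order. Each object satisfies the first condition with probability $O(\delta)$. For $h\ge2$, the last object of $X_h$ satisfies both conditions with conditional probability $O(\delta^2)$. The expected number of candidates with $\ell$ agents is therefore
$$O(K^{\ell M}\delta^{\ell-1}).\tag{9}$$

*First construction: misplaced objects.* Take $K=m^{1/(2M)}/\log m$. Since $\ell M-1\le(\ell-1)(2M-1)$, the quantity (9) is $O(K(K^{2M}/m)^{\ell-1})=o(K)$. By Markov's inequality, w.h.p. only $o(K)$ objects belong to a candidate.

Let $F$ be the set of objects that belong to no candidate and have $x_1,x_2>1/2$, all other weights below $1/2$, and $\delta/2\le|x_1-x_2|\le\delta$. W.h.p., $F$ contains $\Omega(K)$ objects with each sign of $x_1-x_2$.

Start from the utilitarian allocation, and move any subset of $F$ to the other agent in $\{1,2\}$. The result is $\delta$-close. A candidate involves only objects held by the agent who values them most, so it cannot be improving. We obtain $2^{\Omega(K)}$ balanced $(n,M)$-cycle optimal allocations, which proves the lower bound on their number.

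If all of $F$ is moved, Observation 1 gives $L^*=\Omega(K\delta)=m^{-1+1/M-o(1)}$. This settles the loss for $n=2$.

*Second construction: inconsistent rates.* Let $n\ge3$ and $\delta\le m^{-1/2}/\log m$. With probability $1-O(m\delta^2)=1-o(1)$, no object has three weights in an interval of length $\delta$. Ties have probability zero.

Say that $i$ *beats* $j$ on $x$ if $x_i>x_j$, except that the pair $\{1,2\}$ is decided by comparing $(1+\delta)x_1$ with $x_2$. On every object, some agent beats all the others. This is the agent with the highest weight, unless that agent is 2 and $x_2<(1+\delta)x_1$. In that case no third weight lies between $x_1$ and $x_2$, so agent 1 beats all the others.

Give each object to its winner. The allocation is $\delta$-close. It has no improving deal between two agents, of any size. Indeed, every transfer between agents 1 and 2 decreases $(1+\delta)u_1+u_2$, and every transfer within another pair $\{i,j\}$ decreases $u_i+u_j$.

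On the other hand, consider objects for which two weights exceed $1/2$ and all others are below $1/4$. Among them, w.h.p.:

- agent 1 owns $\Omega(K)$ objects with $x_2\ge(1+\delta/2)x_1$;
- agent 2 owns $\Omega(K)$ objects with $x_3\ge(1-\delta/8)x_2$;
- agent 3 owns $\Omega(K)$ objects with $x_1\ge(1-\delta/8)x_3$.

The product of the three factors is $1+\Omega(\delta)$, so Observation 1 gives $L^*=\Omega(m\delta^2)$. For $N=2$, take $\delta=m^{-1/2}/\log m$.

For $N\ge3$, take $\delta=m^{-3M/(3M+2)}/\log m$. Then $K^{3M}\delta^2=o(1)$, and for every $\ell\ge3$,
$$K^{\ell M}\delta^{\ell-1}=(K^{3M}\delta^2)^{\ell/3}\,\delta^{\ell/3-1}=o(1).$$
By (9), w.h.p. there is no candidate with three or more agents. The allocation is then $(n,M)$-cycle optimal, with $L^*\ge m^{-1+4/(3M+2)-o(1)}$. ∎

Sequenceable allocations are exactly the $(n,1)$-cycle optimal ones (Beynier et al., 2018, Proposition 4). So w.h.p. there are $\exp(m^{1/2+o(1)})$ balanced sequenceable allocations. The results also give a guarantee for a very simple protocol.

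**Corollary 2.** *In a random instance, the following holds w.h.p. Start from any balanced allocation, and apply improving cycle deals that move at most three objects, in any order, for as long as possible. The process stops after at most $m^5$ deals. The final allocation has fractional loss at most $m^{-1/3+o(1)}$ if $n=2$, and at most $m^{-1/5+o(1)}$ if $n\ge3$.*

*Proof.* There are $O(m^3)$ pairs of disjoint nonempty bundles with at most three objects in total. For a given pair and agent, the two utilities are within $m^{-4}$ of each other with probability $O(m^{-4})$. So w.h.p. every deal increases the sum of the utilities by at least $m^{-4}$. This sum is at most $m$.

The final allocation is balanced and 3-stable. If $n\ge3$, it is also $(3,1)$-cycle optimal. Apply (F2), (1) and Proposition 3 with $r=3$ and $M=1$. ∎

## 7. Worst-case complexity

We finally consider arbitrary instances, with integer weights written in binary. Given an initial allocation, the task is to find a cycle-optimal allocation that weakly dominates it.

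For $M=1$, this is easy. For each object, count the objects that its owner strictly prefers to it. The sum of these counts is less than $m^2$ and decreases at every improving deal. Two-for-one deals make the problem as hard as any local search problem.

**Proposition 4.** *Finding a 3-stable allocation that weakly dominates a given allocation is PLS-complete, even for two agents. The same holds for $(2,M)$-cycle optimality, for every fixed $M\ge2$.*

*Proof.* For membership, take as solutions the allocations that weakly dominate the given one. The objective is the sum of the utilities, and each solution has polynomially many deals to examine.

We reduce from $(3,2,3)$-Maximum Constraint Assignment, which is PLS-complete (Dumrauf and Monien, 2013). Its variables take values in $\{1,2,3\}$. Each constraint assigns a nonnegative integer score to every assignment of at most three variables. Each variable occurs in at most two constraints. The task is to find an assignment whose total score cannot be increased by changing one variable.

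By adding constraints of score zero and doubling, we may assume that each variable occurs exactly twice and that all scores are even. As Dumrauf and Süß (2010) do for set packing, we represent each assignment of each constraint separately.

Every object has a *score* and a *signature*, which is an integer vector indexed by the constraints and the variables. For each constraint $C$ and each assignment of its variables, create an object with the corresponding score. Its signature is 1 at $C$. At each variable of $C$, it is the assigned value if $C$ is the first constraint containing that variable, and minus that value otherwise. It is zero elsewhere.

Consider two such objects for the two constraints containing some variable, and suppose that they agree on their common variables. Changing that variable gives a new pair with the same total signature. Whenever the new pair has a higher total score, create an *intermediate* object with that total signature. Its score is that of the old pair plus 1.

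Read each signature as an integer $\operatorname{code}(o)$, in a base equal to ten times the number of objects, with the constraints as the most significant digits. All codes are positive, and bundles with the same total code have the same total signature. Let $W$ exceed the sum of all scores. Agents 1 and 2 give object $o$ the respective weights
$$W\operatorname{code}(o)+\operatorname{score}(o)\qquad\text{and}\qquad W\operatorname{code}(o)-\operatorname{score}(o).$$
A reallocation hurts neither agent exactly when it preserves the signature of agent 1's share and does not decrease its score. Both agents gain if the score increases.

Initially, give agent 1 the objects that describe an arbitrary assignment, and give agent 2 the rest. In any weakly dominating allocation, the signature of agent 1's share is 1 at every constraint and 0 at every variable. In particular, each constraint is covered by exactly one of her objects.

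If she owns an intermediate object, agent 2 owns the corresponding new pair, and exchanging them is improving. Otherwise her share describes an assignment. If changing one variable improves this assignment, then exchanging the old pair for the intermediate object is improving. A weakly dominating 3-stable allocation therefore describes a local optimum. For $M\ge2$, every $(2,M)$-cycle optimal allocation is 3-stable, so the same reduction applies. ∎

## 8. Conclusion

For balanced allocations of many random objects among a fixed number of agents, we have determined the exponents of the size and of the loss at each fixed level of the scale of cycle deals. Cycles of single objects can leave a linear loss. Two-for-one deals create prices, and adding cycles of three agents makes the loss vanish. Longer cycles do not change the exponents.

Several questions remain. Our compactness arguments give no explicit dependence on $n$, and do not say how large $m$ must be. We have not treated allocations in which some agent receives very little, nor densities that vanish on part of the cube. The factors $m^{o(1)}$ are also undetermined. Finally, Theorem 1 concerns the worst balanced allocation at each level, and deals performed in a random order might do better.

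## References

Aziz, H., Biró, P., Lang, J., Lesca, J., Monnot, J., 2019. Efficient reallocation under additive and responsive preferences. *Theoretical Computer Science* 790. arXiv:1604.01091.

Bai, Y., Gölz, P., 2022. Envy-free and Pareto-optimal allocations for agents with asymmetric random valuations. *Proc. IJCAI*. arXiv:2109.08971.

Beier, R., Vöcking, B., 2004. Random knapsack in expected polynomial time. *Journal of Computer and System Sciences* 69(3), 306–329.

Beynier, A., Bouveret, S., Lemaître, M., Maudet, N., Rey, S., 2018. Efficiency, sequenceability and deal-optimality in fair division of indivisible goods. arXiv:1807.11919.

Brams, S. J., King, D. L., 2005. Efficient fair division: help the worst off or avoid envy? *Rationality and Society* 17(4).

Damamme, A., Beynier, A., Chevaleyre, Y., Maudet, N., 2015. The power of swap deals in distributed resource allocation. *Proc. AAMAS*.

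Dickerson, J. P., Goldman, J., Karp, J., Procaccia, A. D., Sandholm, T., 2014. The computational rise and fall of fairness. *Proc. AAAI*.

Dumrauf, D., Monien, B., 2013. On the PLS-complexity of maximum constraint assignment. *Theoretical Computer Science* 469.

Dumrauf, D., Süß, T., 2010. On the complexity of local search for weighted standard set problems. arXiv:1004.0871.

Endriss, U., Maudet, N., Sadri, F., Toni, F., 2006. Negotiating socially optimal allocations of resources. *Journal of Artificial Intelligence Research* 25.

Feldman, A. M., 1973. Bilateral trading processes, pairwise optimality, and Pareto optimality. *Review of Economic Studies* 40(4).

Goldman, S. M., Starr, R. M., 1982. Pairwise, t-wise, and Pareto optimalities. *Econometrica* 50(3), 593–606.

Janson, S., Łuczak, T., Ruciński, A., 2000. *Random Graphs*. Wiley.

Kleitman, D. J., Winston, K. J., 1982. On the number of graphs without 4-cycles. *Discrete Mathematics* 41.

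Knaster, B., Kuratowski, C., Mazurkiewicz, S., 1929. Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fundamenta Mathematicae* 14.

Moitra, A., O'Donnell, R., 2011. Pareto optimal solutions for smoothed analysts. *Proc. STOC*. arXiv:1011.2249.

Sandholm, T., 1998. Contract types for satisficing task allocation: I. Theoretical results. *Proc. AAAI Spring Symposium*.
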